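# Beyond the Square Root: Critic Error and Adaptivity for Log-Linear Actors in s-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ordinary Markov decision process (MDP), a critic with uniform error $\delta$ yields an $\mathcal O(\delta)$-optimal policy. For s-rectangular robust MDPs, the analysis of the entropy regularized policy gradient method of Chen and Huang (2024) gives only $\mathcal O(\sqrt\delta)$. We determine how far this can be improved by algorithms that, like theirs, output the softmax of a linear combination of critic answers. Let $H=1/(1-\gamma)$. If the combination draws on $N$ adaptive rounds of answers, the optimal worst-case suboptimality is

$$\Theta\Big(H\delta\sqrt{\ln|\mathcal A|}\,\big(\sqrt H/\delta\big)^{2^{-N}}\Big)$$

for all sufficiently small $\delta$. The exponents of $\delta$ are therefore $1/2,3/4,7/8,\dots$. With any number of rounds, but a query budget that does not grow with the state space, the optimum is $\Theta(H\delta\ln(2+\ln|\mathcal A|))$. The upper bounds use exact one-step optimization over a known convex ambiguity set. The lower bounds assume that $\gamma\ge1/2$, that $|\mathcal A|$ is a power of two, and that there are sufficiently many states. They hold even when the algorithm knows the model and the critic's errors have mean zero and are independent across queries.

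## 1. Introduction

A robust MDP asks for a policy that performs well under every transition kernel in an ambiguity set. When this set is s-rectangular, nature chooses the transitions at a state before seeing the action, and optimal policies may have to randomize (Wiesemann et al., 2013). This makes approximation delicate. Confusing two nearly tied actions costs little in an ordinary MDP. In a robust MDP, nature can exploit a small error in the probabilities of two tied actions.

Chen and Huang (2024) regularize the policy with entropy at temperature $\tau$, run gradient ascent on the kernel, and return a soft best response to one kernel. This response is computed from a critic with uniform error $\delta$, their $\epsilon_1$. Their Theorem 1 and Proposition 1 leave an error $\mathcal O(\tau+\delta/\tau)$ however long the algorithm runs, which is at best $\mathcal O(\sqrt\delta)$. Consequently their stochastic method needs critic accuracy $\epsilon^2$ to find an $\epsilon$-optimal policy. This accounts for a factor $\epsilon^{-4}$ in its sample complexity, and leads to our first question.

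> ***Q1:*** *Is the square root necessary, and how much is gained if the actor combines several critic answers?*

For large state spaces, they use a linear critic and a log-linear actor with the same features. Such an actor can be stored as one parameter vector and executed without the model. Every linear combination of critic answers gives a policy of this form, whereas an average of such policies generally does not. So we also ask:

> ***Q2:*** *With a number of queries independent of the state space, can such an actor match the loss $\mathcal O(\delta/(1-\gamma))$ of ordinary MDPs?*

Table 1: Suboptimality caused by critic error $\delta$. The constants in our bounds are universal. Our lower bounds need $\gamma\ge1/2$, $|\mathcal A|$ a power of two, small $\delta$ and sufficiently many states.

| Result | Ambiguity set | Answers used by the actor | Suboptimality |
|---|---|---|---|
| Classical greedy bound | singleton or $(s,a)$-rectangular | one | $\mathcal O(H\delta)$ |
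| Chen and Huang (2024), Theorem 1 | s-rectangular | one | $\mathcal O(\sqrt\delta)$, with a constant depending on the instance |
| Theorems 1(a) and 2 | s-rectangular | from $N$ rounds | $\Theta\big(H\delta\sqrt{\ln\lvert\mathcal A\rvert}(\sqrt H/\delta)^{2^{-N}}\big)$ |
| Theorems 1(b) and 3 | s-rectangular | any number independent of $\lvert\mathcal S\rvert$ | $\Theta(H\delta\ln(2+\ln\lvert\mathcal A\rvert))$ |

### 1.1. Our Contributions

**A Hierarchy of Lower Bounds:** An actor built from $N$ rounds of answers can lose order $\delta^{1-2^{-N}}$ (Theorem 2). The case $N=1$ shows that no choice of temperature, kernel update or stopping rule removes the square root from Algorithm 1 of Chen and Huang (2024).

**A Matching Algorithm:** A sequence of $N$ proximal steps at rising temperatures attains this bound in $\delta$, $H$ and $|\mathcal A|$ (Theorem 1). A second step already relaxes the required critic accuracy from $\epsilon^2$ to $\epsilon^{4/3}$.

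**Large State Space:** The answer to Q2 is no, by a factor of order exactly $\ln\ln|\mathcal A|$ (Theorems 1 and 3). In contrast, if fixed features approximate every Q function within $\delta$, then log-linear policies with loss arbitrarily close to $2H\delta$, or smaller, exist (Proposition 2).

We count critic queries and make no claim about running time or sample complexity. The lower bounds concern a critic known only through its error bound. They do not show that a particular temporal difference critic behaves this badly, and they do not cover tabular outputs or mixtures of policies.

### 1.2. Related Works

**Policy Gradient for Robust MDPs:** The closest work is Chen and Huang (2024). Their Theorem 2 states a function approximation error $\mathcal O(\sqrt\zeta+\zeta)$. There $\zeta$ is defined as a squared uniform error, but their Lemma 11 and eq. (104) use it as the error itself. Thus that argument also gives the square root of the error. Zhou et al. (2023) study linear critics for $(s,a)$-rectangular sets. Wang et al. (2024) and Kitamura et al. (2026) study the convergence of methods that descend on the robust objective. We know of no earlier lower bound on critic error that is specific to s-rectangularity.

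**Error Propagation:** The greedy bound goes back to Singh and Yee (1994). Perolat et al. (2015) obtain linear bounds in zero-sum games, with actors that solve a matrix game at each state. Vieillard et al. (2020) analyze actors that sum past critics in ordinary MDPs. The lower bounds of Du et al. (2020) and Lattimore et al. (2020) concern the difficulty of obtaining a uniformly accurate critic. Ours apply after such a critic has been granted.

**Related Techniques:** Our update is a Bregman proximal step (Chen and Teboulle, 1993). Successively stronger regularization appears in Allen-Zhu (2018) and Feldman et al. (2020), and our monotone value iteration follows Sidford et al. (2018). The doubly exponential schedule and its case analysis parallel those for batched bandits (Perchet et al., 2016; Gao et al., 2019). The logarithm in Theorem 3 is analogous to the last-iterate logarithm of subgradient descent (Harvey et al., 2019).

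## 2. Problem Settings

### 2.1. Robust MDP

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$. The costs satisfy $c(s,a,s')\in[0,1]$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\rho$. Write $J_\rho(\pi,p)$ for the expected discounted cost of a stationary policy $\pi$ under a kernel $p$.

**Assumption 1.** *The ambiguity set is $\mathcal P=\prod_s\mathcal P_s$, where each $\mathcal P_s\subseteq(\Delta^{\mathcal S})^{\mathcal A}$ is nonempty, compact and convex.*

We measure a policy by

$$\mathrm{Gap}(\pi)=\max_{p\in\mathcal P}J_\rho(\pi,p)-\min_{\pi'}\max_{p\in\mathcal P}J_\rho(\pi',p).$$

Write $\pi_s=\pi(\cdot|s)$. For $V\in\mathbb R^{\mathcal S}$, define the backup and the robust Bellman operators by

$$q_{p,V}(s,a)=\sum_{s'}p(s'|s,a)\,[c(s,a,s')+\gamma V(s')],$$

$$\mathcal T^\pi V(s)=\max_{p\in\mathcal P}\langle\pi_s,q_{p,V}(s,\cdot)\rangle,\qquad \mathcal TV(s)=\min_\pi\mathcal T^\pi V(s)=\max_{p\in\mathcal P}\min_a q_{p,V}(s,a).$$

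We use the following facts, valid under Assumption 1 (Wiesemann et al., 2013). Both operators are monotone $\gamma$-contractions in the sup norm. Their fixed points $V^\pi$ and $V^*$ are the worst-case value of $\pi$ and the optimal robust value. Moreover, $V^\pi\ge V^*$ and $\mathrm{Gap}(\pi)=\langle\rho,V^\pi-V^*\rangle$.

### 2.2. Inexact Critics and Log-Linear Actors

Fix $\delta\in(0,1)$.

**Definition 1.** *A query is a pair $(p,V)$ with $p\in\mathcal P$ and $\max V-\min V\le2H$. A $\delta$-critic answers it with a function $\widehat q$ such that $\|\widehat q-q_{p,V}\|_\infty\le\delta$.*

These queries cover the Q function of every policy and kernel. They also cover the entropy regularized Q functions with $\tau\ln|\mathcal A|\le1$, after subtracting the known term $\tau\ln\pi(a|s)$.

**Definition 2.** *Let $M\ge m\ge N\ge1$. An $(M,m,N)$-algorithm knows the robust MDP and may randomize. It submits at most $M$ queries in rounds, fixing all queries of a round before seeing their answers. After seeing all answers $\widehat q_t$, it chooses real coefficients $\lambda_t$ and outputs*

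$$\pi(a|s)\propto\exp\Big(\sum_t\lambda_t\widehat q_t(s,a)\Big).\tag{1}$$

*At most $m$ coefficients may be nonzero, and they must belong to at most $N$ of the rounds.*

The other rounds may be used freely, for example to search for a good kernel. Algorithm 1 of Chen and Huang (2024) has $m=N=1$, because its stepsize $(1-\gamma)/\tau$ cancels all earlier answers from the logits. If the answers are linear in features $\phi(s,a)$, then (1) is log-linear in those features.

For an $(s,a)$-rectangular set, one kernel $p$ maximizes $q_{p,V^*}(s,a)$ for all $(s,a)$ at once. The greedy limit of (1), applied to that single query, has gap at most $2H\delta$.

Throughout, let

$$B=\frac{\sqrt H}{\delta},\qquad \kappa_N=\sqrt{\ln|\mathcal A|}\;B^{2^{-N}},\qquad L=\lceil\log_2(1+\ln|\mathcal A|)\rceil .$$

## 3. Optimal Error with N Rounds

### 3.1. Proximal Algorithm with Rising Temperature

A soft best response at a low temperature has little bias, but it amplifies the critic's error. We keep the resulting policy as a reference and solve a second regularized problem around it. Only a small correction is needed, so the second temperature can be much higher. The second critic error is then amplified much less. Algorithm 1 repeats this step.

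**Algorithm 1** Proximal Robust Actor

1. **Inputs:** $\delta$ and temperatures $\tau_1,\dots,\tau_N$.
2. **Initialize:** $U\equiv H$ and $\widehat\pi_0(a|s)\equiv1/|\mathcal A|$.
3. **Repeat** $\lceil H\ln(1/\delta)\rceil$ times:
   - Choose $p\in\mathcal P$ maximizing $\min_a q_{p,U}(s,a)$ at every $s$.
   - Query $(p,U)$, receive $\widehat q$, and set $U(s)\leftarrow\min\{U(s),\ \min_a\widehat q(s,a)+\delta\}$.
4. **For** $j=1,\dots,N$:
   - Choose $p_j\in\mathcal P$ minimizing $\sum_a\widehat\pi_{j-1}(a|s)\exp(-q_{p,U}(s,a)/\tau_j)$ over $p$ at every $s$.
   - Query $(p_j,U)$, receive $\widehat q_j$, and set $\widehat\pi_j(a|s)\propto\widehat\pi_{j-1}(a|s)\exp(-\widehat q_j(s,a)/\tau_j)$.
5. **Output:** $\widehat\pi_N$.

Each choice of kernel is a separate convex program at each state. The method is an $(M,N,N)$-algorithm with $M=N+\lceil H\ln(1/\delta)\rceil$.

### 3.2. Error Bound of Algorithm 1

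Let $\omega(x)=\min\{x^2/2,\,2x\}$.

**Proposition 1.** *Under Assumption 1, run Algorithm 1 with any $\delta$-critic and $\tau_j=\delta/x_j$, where $x_j>0$. Then*

$$\mathrm{Gap}(\widehat\pi_N)\le H\delta\Big[3+\frac{\ln|\mathcal A|}{x_1}+\sum_{j=1}^{N-1}\frac{\omega(x_j)}{x_{j+1}}+\frac{Bx_N}{2}\Big].\tag{2}$$

Here $x_j$ bounds the logit error made in round $j$. Only the last error is multiplied by the large factor $B$.

**Theorem 1** (Upper bounds)**.** *Under Assumption 1, there are explicit temperatures for which Algorithm 1 has the following guarantees against every $\delta$-critic.*

*(a) For every $N\ge1$, $\mathrm{Gap}(\widehat\pi_N)\le7H\delta\kappa_N$.*

*(b) Let $N'$ be the least positive integer with $B^{2^{-N'}}\le2$. For $N=L+1+N'$, $\mathrm{Gap}(\widehat\pi_N)\le(4L+9)H\delta$.*

### 3.3. Matching Lower Bound

**Theorem 2** (Lower bound for $N$ rounds)**.** *Let $\gamma\ge1/2$, let $|\mathcal A|$ be a power of two, and suppose that*

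$$\delta\sqrt H\log_2|\mathcal A|\le1,\qquad B^{2^{-N}}\ge\sqrt{\ln|\mathcal A|}.\tag{3}$$

*For all $M\ge m\ge N$, there are a robust MDP satisfying Assumption 1 and a $\delta$-critic against which every $(M,m,N)$-algorithm has*

$$\mathrm{Gap}(\pi)\ge H\delta\kappa_N/3000$$

*with probability at least $0.9$. The critic's errors have mean zero and are independent across states and queries. The number of states is $\mathcal O\big((N+\sqrt H)\,m^22^m\ln(2MH)\big)$.*

*Proof Sketch of Theorem 2.* Consider a state where two groups of actions must be balanced and nature can move their Q values by $r$. A logit error $x\le1$ costs about $rx$ per visit. Cancelling it with later queries requires coefficients of total size about $x/r$. The coefficients are shared by all states, so the cancellation creates errors of size $\delta x/r$ elsewhere. We use $N-1$ radii $r$ and a final component that penalizes the last error. Every coefficient sequence then either fails on one of these or is too small to select good actions. Appendix E gives the proof. □

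**Comparison with Existing Works:** For one round, the optimal gap is $\Theta(H^{5/4}\sqrt{\delta\ln|\mathcal A|})$. The proof for $N=1$ does not use the bound on $V$ in Definition 1, so it covers Algorithm 1 of Chen and Huang (2024) at every temperature. For fixed $m$ and $H$, the lower bound even allows exponentially many queries in $|\mathcal S|$.

With two actions, the second condition in (3) always holds. In that case $\log_2\log_2B\pm\mathcal O(1)$ rounds are necessary and sufficient for a gap $\mathcal O(H\delta)$.

## 4. Extension to Large State Space

### 4.1. Arbitrarily Many Rounds

We now let the actor combine all of its answers.

**Theorem 3** (Lower bound for any number of rounds)**.** *Let $\gamma\ge1/2$, let $|\mathcal A|$ be a power of two, and let $\delta\log_2|\mathcal A|\le1$. For every $M$, there are a finite robust MDP satisfying Assumption 1 and a $\delta$-critic against which every $(M,M,M)$-algorithm has*

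$$\mathrm{Gap}(\pi)\ge HL\delta/30000$$

*with probability at least $0.9$. The errors again have mean zero and are independent across states and queries.*

*Proof Sketch of Theorem 3.* Selecting one slightly better action among $|\mathcal A|$ forces $\delta\sum_t|\lambda_t|$ to be at least of order $\ln|\mathcal A|/L$. Divide this total weight into phases of halving length. There are $\Omega(L)$ phases in which the errors can move a logit by a constant. At some state, each phase unbalances a different coordinate of the action, and too little weight remains to repair it. Each coordinate costs $\Omega(\delta)$ per visit. Appendix F gives the proof. □

This matches Theorem 1(b). The construction uses a number of states exponential in $M$. Its conclusion holds simultaneously for all coefficients in (1). Thus the answers span a feature space that approximates every queried function within $\delta$, yet contains no better log-linear policy.

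### 4.2. Linear Q Function Approximation

The usual approximation assumption concerns Q functions of policies, rather than arbitrary backups. It suffices for the second loop of Algorithm 1 when $V^*$ is available.

**Proposition 2.** *Under Assumption 1, suppose that for every policy $\pi$ and every $p\in\mathcal P$, the unregularized Q function $Q^{\pi,p}$ is within $\delta$ of a linear space $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ in the sup norm.*

*(a) If step 3 of Algorithm 1 is replaced by $U=V^*$, every queried backup equals some $Q^{\pi,p}$. Answering in $\mathcal F$, with the temperatures of Theorem 1(b), gives a policy with logits in $\mathcal F$ and gap at most $(4L+6)H\delta$.*

*(b) The infimum of the gap over policies with logits in $\mathcal F$ is at most $2H\delta$. The constant $2$ cannot be reduced uniformly in $|\mathcal A|$.*

Part (b) uses a fixed point that anticipates the approximation error. It gives no bound on the number of queries, which is consistent with Theorem 3.

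## 5. Conclusion

For actors of the form (1), the square root in the analysis of Chen and Huang (2024) is the first member of a tight hierarchy $\delta^{1-2^{-N}}$. Additional rounds restore linear dependence on $\delta$, but a factor $\ln\ln|\mathcal A|$ remains in large state spaces.

Two questions are left open. When $B^{2^{-N}}<\sqrt{\ln|\mathcal A|}$ and $N$ is smaller than in Theorem 1(b), our bounds can differ by a factor of up to $\mathcal O(\ln|\mathcal A|)$. We also do not know whether the bound of Proposition 2(b) can be approached in polynomial time when the features are given explicitly.

## References

Allen-Zhu, Z. (2018). How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*.

Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3).

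Chen, Z. and Huang, H. (2024). Accelerated policy gradient for s-rectangular robust MDPs with large state spaces. *ICML*.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.

Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.

Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3).

Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D., and Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. *ArXiv:2604.21177*.

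Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44(2).

Perolat, J., Scherrer, B., Piot, B., and Pietquin, O. (2015). Approximate dynamic programming for two-player zero-sum Markov games. *ICML*.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1).

Sidford, A., Wang, M., Wu, X., and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.

Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3).

Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.

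Wang, Q., Xu, S., Ho, C. P., and Petrik, M. (2024). Policy gradient for robust Markov decision processes. *ArXiv:2410.22114*.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research*, 38(1).

Zhou, R., Liu, T., Cheng, M., Kalathil, D., Kumar, P. R., and Tian, C. (2023). Natural actor-critic for robust reinforcement learning with function approximation. *NeurIPS*.

# Appendix

## A. Supporting Lemmas

**Lemma 1.** *Let $\widehat\pi(a|s)\propto\pi(a|s)e^{w(s,a)}$ with $\|w\|_\infty\le x$. Then, for every state $s$ and kernel $p$,*

$$\mathrm{KL}(\pi_s\|\widehat\pi_s)\le\omega(x),\qquad |J_\rho(\widehat\pi,p)-J_\rho(\pi,p)|\le H^{3/2}x/2.$$

*Proof.* The divergence equals $\ln\mathbb E_{\pi_s}e^{w}-\mathbb E_{\pi_s}w$. This is at most $2x$, and it is at most $x^2/2$ by Hoeffding's lemma.

Stop the trajectory after the transition with index $\theta$, where $\theta$ is independent and $\mathbb P(\theta=t)=(1-\gamma)\gamma^t$. Then $J_\rho$ is $H$ times the expected cost of the last transition. The stopped trajectory contains $H$ actions on average. By the chain rule, its laws under the two policies have divergence at most $Hx^2/2$. Pinsker's inequality bounds their total variation distance by $\sqrt H\,x/2$, and costs lie in $[0,1]$. □

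**Lemma 2.** *For $h>0$, set $\kappa=\sqrt h\,B^{2^{-N}}$ and $y_j=\kappa B^{-2^{j-N}}$ for $1\le j\le N$. Then $y_j$ is decreasing, and*

$$h/y_1=\kappa,\qquad y_j^2/y_{j+1}=\kappa\quad(j<N),\qquad By_N=\kappa.\tag{4}$$

*With $x_j=2^{1-j}y_j$,*

$$\frac h{x_1}+\sum_{j=1}^{N-1}\frac{x_j^2}{2x_{j+1}}+\frac{Bx_N}2\le3\kappa .$$

*Proof.* Monotonicity follows from $B>1$, and (4) follows by substitution. By (4), the last expression equals $\kappa\big(1+\sum_{j=1}^{N-1}2^{1-j}+2^{-N}\big)\le3\kappa$. □

## B. Components of the Hard Instances

Let $\gamma\ge1/2$, and let $J\ge1$ be such that $2^J$ divides $|\mathcal A|$. Give each action a label $\sigma(a)\in\{-1,1\}^J$, using every label equally often. Write $\mu_i=\sum_a\pi(a|i)\sigma(a)$ for the mean label at a state $i$.

Some states are called *sites*. At each site, nature independently chooses $\xi\in[-1,1]^J$. At a *hub*, nature chooses any distribution over a specified set of sites, and the next state is drawn from it regardless of the action. Costs are zero unless stated otherwise. We use three disjoint components, each satisfying Assumption 1.

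**Bandit with cost $g\le1$.** This is one absorbing state. One action costs $0$ and all others cost $g$.

**Loop.** The start state is a hub. Each of its sites $i$ has a radius $r_i\le1/(2J)$. From site $i$, action $a$ returns to the hub with probability $\gamma$. With probability

$$(1-\gamma)\big(\tfrac12+r_i\langle\xi,\sigma(a)\rangle\big)$$

it leads to an absorbing state of cost $1$ per step. Otherwise it leads to an absorbing state of cost $0$.

**Ladder** (with $J=1$). Let $t_0=\lceil H\rceil$ and $R=\lceil\sqrt{6t_0}\rceil$. Since $H\ge2$, we have $R\le4\sqrt H$. The rungs are states $w=-R,\dots,R$, rung $w$ costs $(1+w/R)/2$, and the start state is rung $0$. Each interior rung is a hub with its own sites. A site of rung $w$ leads to rung $w\pm1$ with probability $(1\pm\xi\sigma(a))/2$. Each end rung returns to itself through one auxiliary state.

Call $V^\pi-V^*$ at the start state of a component its *loss*. The initial distribution puts mass $1/4$ on the start state of each component and spreads the remaining mass uniformly. Thus the gap is at least one quarter of any loss.

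**Lemma 3.**

*(a) If the logits at the bandit differ by at most $\ln|\mathcal A|$, its loss is at least $Hg/3$.*

*(b) The loss of the loop is at least $Hr_i\|\mu_i\|_1/7$ for each of its sites $i$.*

*(c) Let $0<\beta\le1/R$. If every interior rung has a site with $|\mu_i|\ge\beta$, the loss of the ladder is at least $H^{3/2}\beta/176$.*

*Proof.* (a) The free action has probability at most $|\mathcal A|/(2|\mathcal A|-1)\le2/3$.

(b) Let nature always choose site $i$, with $\xi=\operatorname{sgn}(\mu_i)$ coordinatewise. The value at the hub is

$$\frac{\gamma^2}{1-\gamma^3}\Big(\frac12+r_i\|\mu_i\|_1\Big).$$

The uniform policy has value $\gamma^2/(2(1-\gamma^3))$ under every kernel. Finally, $\gamma^2/(1-\gamma^3)\ge H/7$.

(c) Let $W_t$ be the rung at time $2t$. The value at rung $0$ is $\sum_t\gamma^{2t}(1+\mathbb EW_t/R)/2$. The uniform policy has $\mathbb EW_t=0$ under every kernel.

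Against $\pi$, nature chooses the specified sites and $\xi=\beta/\mu_i$. The walk then has drift $\beta$ until it reaches an end. Each step increases $\mathbb EW_t^2$ by at most $1+2\beta R\le3$. The probability of reaching an end by step $t_0$ is therefore at most $3t_0/R^2\le1/2$. It follows that $\mathbb EW_t\ge\beta\min\{t,t_0\}/2$. Using $\gamma^{2t_0}\le e^{-2}$ and $\gamma/(1+\gamma)\ge1/3$, the loss is at least

$$\frac{\beta}{4R}\sum_t\gamma^{2t}\min\{t,t_0\}=\frac{\beta}{4R}\cdot\frac{\gamma^2(1-\gamma^{2t_0})}{(1-\gamma^2)^2}\ge\frac{\beta H^2}{44R}\ge\frac{H^{3/2}\beta}{176}.\qquad\square$$

## C. The Random Critic

Let $E$ be a finite symmetric subset of the unit $\ell_1$ ball of $\mathbb R^J$. The critic answers exactly, except at sites. At site $i$, it adds $\delta\langle e_{t,i},\sigma(a)\rangle$ to its answer to query $t$, where the $e_{t,i}$ are independent and uniform on $E$. This is a $\delta$-critic with mean-zero errors.

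We condition on the algorithm's internal randomness. We number its queries in order, and add a final round of dummy queries if needed so that there are exactly $M$.

At a site, the exact backup of query $t$ is a constant plus $\langle b_{t,i},\sigma(a)\rangle$. In the loop, $b_{t,i}$ equals $\gamma(1-\gamma)r_i\xi$ times the difference of $V$ at the two absorbing states. Hence

$$\|b_{t,i}\|_\infty\le2r_i\qquad\text{at sites of the loop.}\tag{5}$$

Under the policy (1), the label coordinates at a site are independent, and coordinatewise

$$\mu_i=\tanh z_i,\qquad z_i=\sum_t\lambda_t(b_{t,i}+\delta e_{t,i}).\tag{6}$$

The coefficients are chosen after the errors are seen, so we need a statement that is uniform in $\lambda$. Consider a group of $n$ sites. A *forecast* consists of a fixed set $I'$ of query indices and, for each $t\in I'$ and each site $i$ of the group, an element $\bar e_{t,i}\in E$ determined by the errors of queries $1,\dots,t-1$. A site *follows* the forecast if $e_{t,i}=\bar e_{t,i}$ for all $t\in I'$. We set $\operatorname{sgn}0=1$.

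**Lemma 4.**

*(a) The probability that no site follows a given forecast is at most $\exp(-n|E|^{-|I'|})$.*

*(b) For $v_1,\dots,v_n\in\mathbb R^m$, the pattern $(\operatorname{sgn}\langle\lambda,v_i\rangle)_{i\le n}$ takes at most $(n+1)^m$ values as $\lambda$ ranges over $\mathbb R^m$.*

*Proof.* (a) Given all earlier errors, the events $e_{t,i}=\bar e_{t,i}$ for query $t$ are independent, each with probability $1/|E|$. These events are thus independent over all pairs $(t,i)$. The probability in question is $(1-|E|^{-|I'|})^n$.

(b) Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$. By Sauer's lemma (1972), they induce at most $\sum_{k\le m}\binom nk\le(n+1)^m$ patterns. □

Once the vectors $v_i$ are known, a pattern can be specified by its *rank* in the lexicographic list of possible patterns. A rank beyond the end of the list denotes the last pattern.

## D. Proof of Proposition 1 and Theorem 1

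*Proof of Proposition 1.* Let $U_k$ be the iterates of step 3. We have $\mathcal TU_0\le U_0$. If $\mathcal TU_k\le U_k$, the choice of kernel and the critic's accuracy give

$$\mathcal TU_k\le U_{k+1}\le\min\{U_k,\ \mathcal TU_k+2\delta\}.$$

Monotonicity then gives $\mathcal TU_{k+1}\le\mathcal TU_k\le U_{k+1}$. By induction, $V^*\le U_k\le H$, so all queries are admissible. Also $\|U_{k+1}-V^*\|_\infty\le\gamma\|U_k-V^*\|_\infty+2\delta$. The final iterate therefore satisfies

$$\mathcal TU\le U\le V^*+3H\delta.\tag{7}$$

Fix a state $s$, suppress it in the notation for policies, and let $f(\nu)=\max_p\langle\nu,q_{p,U}(s,\cdot)\rangle$ for $\nu\in\Delta^{\mathcal A}$. Let $\pi_0$ minimize $f$, so that $f(\pi_0)=\mathcal TU(s)$. Consider the continuous convex-concave game

$$\min_{\nu\in\Delta^{\mathcal A}}\ \max_{p\in\mathcal P}\ \langle\nu,q_{p,U}(s,\cdot)\rangle+\tau_j\mathrm{KL}(\nu\|\widehat\pi_{j-1}).$$

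For fixed $p$, the minimum over $\nu$ is $-\tau_j\ln\sum_a\widehat\pi_{j-1}(a)e^{-q_{p,U}(s,a)/\tau_j}$. Thus $p_j$ is optimal for the maximizer. Its unique best response is

$$\pi_j(a)\propto\widehat\pi_{j-1}(a)\exp(-q_{p_j,U}(s,a)/\tau_j).$$

By the minimax theorem, $(\pi_j,p_j)$ is a saddle point. In particular, $\pi_j$ minimizes $f+\tau_j\mathrm{KL}(\cdot\|\widehat\pi_{j-1})$. Comparing it with $\pi_{j-1}$ gives

$$f(\pi_j)\le f(\pi_{j-1})+\tau_j\mathrm{KL}(\pi_{j-1}\|\widehat\pi_{j-1}).\tag{8}$$

For $j=1$, the divergence is at most $\ln|\mathcal A|$. For $j\ge2$, it is at most $\omega(x_{j-1})$ by Lemma 1, since $\widehat\pi_{j-1}$ is obtained from $\pi_{j-1}$ by a logit error of at most $\delta/\tau_{j-1}$.

Summing (8) at every state and using (7), we obtain $\mathcal T^{\pi_N}U\le U+\varepsilon$, where

$$\varepsilon=\delta\Big[\frac{\ln|\mathcal A|}{x_1}+\sum_{j<N}\frac{\omega(x_j)}{x_{j+1}}\Big].$$

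Iterating $\mathcal T^{\pi_N}$ gives $V^{\pi_N}\le U+H\varepsilon\le V^*+3H\delta+H\varepsilon$. By Lemma 1, replacing $\pi_N$ with $\widehat\pi_N$ adds at most $H^{3/2}x_N/2=H\delta Bx_N/2$. □

*Proof of Theorem 1.* (a) Use the numbers $x_j$ of Lemma 2 with $h=\ln|\mathcal A|$. The bracket in (2) is at most $3+3\kappa_N$. This is at most $7\kappa_N$, because $\kappa_N\ge\sqrt{\ln2}>3/4$.

(b) Take $x_j=2^{L+1-j}$ for $1\le j\le L+1$. Then $\ln|\mathcal A|/x_1\le1$, and each of the first $L$ terms of the sum in (2) is at most $4$. Since $\omega(x_{L+1})=1/2$, continue with the $N'$ numbers given by Lemma 2 for $h=1/2$. The remaining terms total at most $3\sqrt{1/2}\cdot2<5$. The bracket is at most $4L+9$. □

## E. Proof of Theorem 2

**The instance.** Take $J=1$ and $E=\{-1,1\}$. Let $\kappa=\kappa_N$ and $y_j$ be as in Lemma 2 with $h=\ln|\mathcal A|$. The instance consists of:

- a bandit with $g=\kappa\delta$;
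- a loop with one group of $n$ sites of radius $r_j=\delta y_j/(4y_{j+1})$ for each $j<N$, omitted if $N=1$;
- a ladder with one group of $n$ sites at each interior rung.

Condition (3) gives

$$y_1\le1,\qquad \kappa\delta\le\sqrt{\delta\sqrt H\ln|\mathcal A|}\le1,\qquad r_j=\tfrac\delta4B^{2^{j-N}}\le\tfrac14\sqrt{\delta\sqrt H}\le\tfrac14 .$$

So the components are well defined.

For an admissible $\lambda$, number the rounds that contain nonzero coefficients in chronological order. Let $X_j$ be $\delta\sum|\lambda_t|$, summed over the $j$-th of these rounds and all later ones. Put $X_j=0$ if fewer than $j$ rounds are used.

**An event that is uniform in $\lambda$.** We claim that, for suitable $n$, the following holds with probability at least $0.9$. For every admissible $\lambda$, every used round $j$ and every group, some site $i$ of the group satisfies

$$|z_i|\ge X_j-\sum_{t\text{ in rounds after the }j\text{-th used round}}|\lambda_tb_{t,i}|.\tag{9}$$

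Let $I$ be the support of $\lambda$, and let $u$ be its first index in the $j$-th used round. Define $v_i\in\mathbb R^I$ by

$$v_i(t)=\begin{cases}b_{t,i}+\delta e_{t,i},&t<u,\\ b_{t,i},&t\ge u\text{ and }t\text{ is in the same round as }u,\\ 0,&\text{otherwise.}\end{cases}$$

All queries of a round are fixed in advance, so these vectors are determined by $I$, $u$ and the errors before query $u$. For $t\in I$ with $t\ge u$, set

$$\bar e_{t,i}=\operatorname{sgn}(\lambda_t)\operatorname{sgn}\langle\lambda,v_i\rangle .$$

If site $i$ has these errors, their total contribution to $z_i$ is $X_j\operatorname{sgn}\langle\lambda,v_i\rangle$. The other contributions are $\langle\lambda,v_i\rangle$ and the terms $\lambda_tb_{t,i}$ from later rounds. This gives (9).

The prescription depends on $\lambda$ only through $I$, $u$, the signs of the coefficients and the rank of one pattern. Every fixed choice of these data defines a forecast. There are at most $N+2R$ groups. By Lemma 4 and a union bound, the claim fails with probability at most

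$$(N+2R)\,m\,\big[2(M+1)(n+1)\big]^m\exp(-n2^{-m}).$$

This is below $0.1$ for $n=\lceil Cm^22^m\ln(2MH)\rceil$ with a sufficiently large universal constant $C$. This choice also gives the stated number of states.

**Three cases.** Assume that the event holds. We use $\tanh x\ge3x/4$ on $[0,1]$.

*Case 1: $X_1\le y_1$.* The logits at the bandit differ by at most $g\sum_t|\lambda_t|=\kappa X_1\le\ln|\mathcal A|$. By Lemma 3(a), its loss is at least $H\kappa\delta/3$.

Otherwise, let $j\le N$ be the largest index with $X_j>y_j$.

*Case 2: $j<N$.* Then $X_{j+1}\le y_{j+1}$. By (5) and (9), some site of radius $r_j$ has

$$|z_i|\ge y_j-2r_jy_{j+1}/\delta=y_j/2 .$$

By (6) and (4), $r_j|\mu_i|\ge3r_jy_j/8=3\kappa\delta/32$. Lemma 3(b) gives a loss of at least $H\kappa\delta/75$.

*Case 3: $j=N$.* No later round is used. By (9), every interior rung has a site with $|z_i|\ge y_N$, and hence with $|\mu_i|\ge\beta:=y_N/4$. By (4), $y_N=\kappa\delta/\sqrt H$, so $\beta R\le\kappa\delta\le1$. Lemma 3(c) gives a loss of at least $H\kappa\delta/704$.

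In every case the gap is at least $H\kappa\delta/2816$. □

## F. Proof of Theorem 3

**The instance.** Let $J=\max\{1,\lfloor\frac12\log_2\ln|\mathcal A|\rfloor\}$. Then

$$J\le\log_2|\mathcal A|,\qquad \frac{\ln|\mathcal A|}{J2^J}\ge\frac13,\qquad L\le2J+3\le5J.\tag{10}$$

Use a bandit with $g=J\delta\le1$ and a loop with $n$ sites of radius $r=\delta/16$. Let $E$ consist of the points of the unit $\ell_1$ ball whose coordinates are multiples of $2^{-J-1}$.

Write $\Lambda=\sum_t|\lambda_t|$. If $g\Lambda\le\ln|\mathcal A|$, the bandit has loss at least $HJ\delta/3$. It remains to treat all $\lambda$ with

$$\delta\Lambda>\ln|\mathcal A|/J.\tag{11}$$

**Phases.** Place intervals of lengths $|\lambda_1|/\Lambda,\dots,|\lambda_M|/\Lambda$ consecutively in $[0,1]$. For $1\le k\le J$, call $[1-2^{1-k},1-2^{-k}]$ phase $k$. Let $u_k$ be the first query whose interval overlaps phase $k$ in positive length.

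Let $\alpha_{t,k}$ be the fraction of interval $t$ lying in phase $k$, rounded down to a multiple of $2^{-J-1}$. Put $\alpha_{t,k}=0$ if $\lambda_t=0$. Then $\sum_k\alpha_{t,k}\le1$, and $\alpha_{t,k}=0$ for $t<u_k$. Moreover,

$$\sum_t|\lambda_t|\alpha_{t,k}\ge(2^{-k}-2^{-J-1})\Lambda\ge2^{-k-1}\Lambda,\qquad \sum_{t>u_k}|\lambda_t|\le2^{1-k}\Lambda.\tag{12}$$

**Forecasts.** Define $v_{i,k}\in\mathbb R^M$ to have entry $b_{t,i,k}+\delta e_{t,i,k}$ for $t<u_k$, entry $b_{t,i,k}$ for $t=u_k$, and entry $0$ afterwards. It is determined by $u_k$ and the errors before query $u_k$. For all $t\le M$, set

$$\bar e_{t,i,k}=\alpha_{t,k}\operatorname{sgn}(\lambda_t)\operatorname{sgn}\langle\lambda,v_{i,k}\rangle .$$

Then $\bar e_{t,i}\in E$. The prescription depends on $\lambda$ only through the $u_k$, the $\alpha_{t,k}$, the coefficient signs and the ranks of $J$ patterns. Since $\alpha_{t,k}=0$ for $t<u_k$, each fixed choice of such data defines a forecast.

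There are at most $M^J(2|E|)^M(n+1)^{MJ}$ choices. By Lemma 4, each is followed by some site except with probability $\exp(-n|E|^{-M})$. For sufficiently large $n$, with probability at least $0.9$, every one of them is followed by some site.

**The loss.** On this event, take any $\lambda$ satisfying (11), and a site $i$ that follows its forecast. The errors from query $u_k$ onward contribute to $z_{i,k}$ with the sign of $\langle\lambda,v_{i,k}\rangle$. By (5) and (12),

$$|z_{i,k}|\ge\delta\,2^{-k-1}\Lambda-2r\,2^{1-k}\Lambda=2^{-k-2}\delta\Lambda\ge\frac1{12}\qquad(1\le k\le J),$$

where the last inequality uses (10) and (11). Hence $r\|\mu_i\|_1\ge(J\delta/16)\tanh(1/12)\ge J\delta/200$. By Lemma 3(b), the loop has loss at least $HJ\delta/1400$.

For every $\lambda$, the gap is therefore at least $HJ\delta/5600\ge HL\delta/28000$. □

## G. Proof of Proposition 2

Let $\mathcal K_0$ be the compact set of backups $q=q_{p,V^*}$, with $p\in\mathcal P$, that satisfy $\max_aq(s,a)\ge V^*(s)$ for all $s$. We need two observations.

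First, every $q\in\mathcal K_0$ is the Q function of a policy. Indeed, $\min_aq(s,a)\le\mathcal TV^*(s)=V^*(s)$. We can therefore choose $\pi'$ with $\langle\pi'_s,q(s,\cdot)\rangle=V^*(s)$ at every state. Then $V^*$ solves the evaluation equation of $(\pi',p)$, so $q=Q^{\pi',p}$.

Second, if $p$ attains $\mathcal T^\pi V^*(s)$ at every state for some $\pi$, then $q_{p,V^*}\in\mathcal K_0$. This holds because $\max_aq_{p,V^*}(s,a)\ge\mathcal T^\pi V^*(s)\ge V^*(s)$.

(a) By the saddle point property in Appendix D, $p_j$ attains $\mathcal T^{\pi_j}V^*$. Each queried backup is thus a Q function and has an answer in $\mathcal F$. Since $U=V^*$, the term $3$ in (2) disappears, and the bracket is at most $4L+6$.

(b) Let $\mathcal K$ be the convex hull of $\mathcal K_0$. Distance to $\mathcal F$ is convex, so every element of $\mathcal K$ is within $\delta$ of $\mathcal F$. Let $\mathcal V$ be the compact convex set of elements of $\mathcal F$ within $\delta$ of $\mathcal K$. Fix $\tau>0$, and put $\pi^v(a|s)\propto e^{-v(s,a)/\tau}$. Map $(q,v)\in\mathcal K\times\mathcal V$ to the set

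$$\{q_{p,V^*}:p\text{ attains }\mathcal T^{\pi^v}V^*\text{ at every state}\}\times\{v'\in\mathcal F:\|v'-q\|_\infty\le\delta\}.$$

This correspondence has a closed graph and nonempty convex values in the compact convex set $\mathcal K\times\mathcal V$. By Kakutani's theorem (1941), it has a fixed point $(q,v)$. At this point,

$$\mathcal T^{\pi^v}V^*(s)=\langle\pi^v_s,q(s,\cdot)\rangle\le\min_av(s,a)+\tau\ln|\mathcal A|+\delta\le V^*(s)+\tau\ln|\mathcal A|+2\delta .$$

The last step uses $\min_aq(s,a)\le V^*(s)$, which holds because $q$ is a backup of $V^*$. Hence $\mathrm{Gap}(\pi^v)\le H(2\delta+\tau\ln|\mathcal A|)$. Let $\tau\to0$.

For sharpness, take $\delta\le1/2$ and an MDP consisting only of a bandit with $g=2\delta$. Let $\mathcal F$ be the constant functions. Every Q function is within $\delta$ of $\mathcal F$. The only policy with logits in $\mathcal F$ is uniform, and its gap is $2H\delta(1-1/|\mathcal A|)$. □
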